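# Sparse attention links emergence in model size to emergence in training time

Claude

*Autonomous unpublished manuscript*

## Abstract

Abilities of Transformers can appear suddenly, both during training and as models grow. Sparse attention has been proposed as a cause of the first effect. We prove that it can produce both, and we determine how they are related. We study softmax attention followed by an MLP, trained jointly on a target of order $k$ that depends on a few $d$-dimensional tokens among $T$ distractors. The initial plateau of gradient descent lasts $\Theta(T^{2k-j})$ steps, where the integer $j\le k$ rises by one each time the width passes a number $\binom{d+r}{d}$. The loss then drops within a bounded number of steps. One extra neuron can therefore divide the plateau length by $T$, even when the smaller model already represents the target. At a fixed training budget, this gives a sharp threshold in model size. We also determine the effect of in-context repetition, and show that annealing it reduces the training time to $O(\log T)$. Finally, we obtain the same exponents for deep softmax Transformers on sparse parity and modular addition. There, the upper bound assumes that the hidden weights are kept near their initial values.

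---

The word emergence is used for two observations. An ability can be absent from small models and present in larger ones [1]. It can also be absent for most of a training run and then appear quickly. Zucchet, D'Angelo, Lampinen and Chan [2] traced the second observation to the learning of sparse attention, by linearizing the dynamics of an attention layer with a linear readout. They left open how the two observations are related.

This paper gives an answer for sparse attention. The dynamics in [2] contain a signal from the relevant token and noise from all the others. For a linear target, the noise does not affect the scaling. For a nonlinear target it is far larger than the signal, so the model has to cancel it. Width determines how much of it can be cancelled. We prove three kinds of results:

- **A law for the emergence time** in terms of context length, task order, width and repetition, with matching upper and lower bounds. It implies sharp thresholds in model size (Section 2.2).
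- **A gradient inequality that is uniform in the context length.** It shows that the plateau ends abruptly (Section 2.3) and that a repetition curriculum shortens training to logarithmic time (Section 2.4).
- **The same exponents in Transformers of any depth**, with content-based attention, MLPs and normalization (Section 3).

## 1 Motivation

**Why would a larger model learn an ability sooner?** Models of emergence in size often give each skill a capacity cost, so that a small network has no room for it [3, 4]. Capacity alone does not explain the findings of Baherwani et al. [5]. In their experiments, models of several sizes acquire the same ability by learning attention patterns, and the larger ones do so earlier on average. We look for a mechanism by which size changes the time needed to find an attention pattern.

**What does diffuse attention let a model see?** Under uniform attention, each token has weight about $1/T$. An interaction of order $k$ between relevant tokens therefore leaves a trace of size $T^{-k}$ in the features. Meanwhile, the average of the distractors fluctuates at scale $T^{-1/2}$, and a degree-$r$ term in these fluctuations has mean square $T^{-r}$. All degrees below $k$ drown the signal. Cancelling them imposes one linear constraint on the readout per monomial, and the number of constraints that can be met depends on the width.

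**Can repetition replace size?** Zucchet et al. [2] suggest lowering data diversity to leave a plateau and restoring it afterwards. For this to work, the progress made on repetitive data must survive when the repetition is removed. We prove that it does in our model, at every width.

## 2 A law of emergence for attention followed by an MLP

### 2.1 The sparse regression task of order $k$

A sequence contains $n$ relevant tokens $x_1,\dots,x_n$ and $T$ distractors, all independent with law $\mathcal N(0,I_d)$. Each relevant token occupies $B$ fixed positions, unknown to the learner. This is the in-context repetition of [2]. The target is a combination of Hermite polynomials of total degree $k\ge1$:

$$
y=\sum_{|\nu|=k}Y_\nu\,\mathrm{He}_\nu(x_1,\dots,x_n),\qquad \mathbb E y^2=1 .
$$

One example is a product of coordinates of $k$ different tokens. The case $n=k=1$ is the task of [2] with a scalar output.

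The model is

$$
z=\sum_\ell \operatorname{softmax}(a)_\ell\,x_{(\ell)},\qquad f=u\cdot\Psi_\theta(z),\qquad \Psi_\theta(z)=\big(\phi(w_l\cdot z+b_l)\big)_{l\le m}.
$$

Here $x_{(\ell)}$ is the token at position $\ell$, $\theta=(w_l,b_l)_{l\le m}$, and $\phi$ is an activation such as GELU. Copies of a token share one score, as in the reduced dynamics of [2].

We train $u$, $\theta$ and $a$ together by gradient descent on $\frac12\mathbb E(f-y)^2$, with a constant step size, from $u=0$, $\theta=\theta_0$ and $a=0$. The weights $u$ and $\theta$ are projected onto balls of arbitrary fixed radii, and the scores are unconstrained. Appendix A.1 lists the assumptions.

The initial loss is $1/2$. We call the decrease from this value the *gain*:

$$
G=A-\tfrac12Q,\qquad A=\mathbb E[fy],\qquad Q=\mathbb E[f^2].
$$

Write $G_t$ for the gain after $t$ steps. The *emergence time* is $t_\varepsilon=\min\{t:G_t>\varepsilon\}$.

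The *noiseless problem* is the same problem with all distractors replaced by zero. Let $\varepsilon_*$ be the infimum of the positive gains of its stationary points, as defined in Appendix A.4. This number does not depend on $T$ or $B$, and we prove that it is positive.

Throughout, the constants in $\lesssim$ and $\asymp$ do not depend on $T$, $B$ or $t$.

### 2.2 Width sets the exponent of the plateau

Let $D_r=\binom{d+r}{d}$ be the number of monomials of degree at most $r$ in $d$ variables. Define

$$
j=\min\big(k,\ \min\{r\ge0:\ m\le D_r\}\big). \tag{1}
$$

A readout of width $m$ can cancel all degrees below $j$ while keeping some signal.

**Theorem 1 (emergence time).** *For almost every $\theta_0$ and every $\varepsilon\in(0,\varepsilon_*)$, there are $c_0,c>0$ such that, for large $T$ and $1\le B\le c_0T$,*

$$
t_\varepsilon\ \asymp\ \mathcal T:=\Big(\frac TB\Big)^{k}+\Big(\frac TB\Big)^{2k}\Big(\frac1T+\frac{B^2}{T^2}\Big)^{j}. \tag{2}
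$$

*Moreover, $G_t\lesssim1/\mathcal T$ for all $t\le c\,\mathcal T$. In particular, without repetition,*

$$
t_\varepsilon\asymp T^{\,2k-j}.
$$

For $k=3$ and $d=10$, the law reads as follows.

| Width $m$ | 1 | 2 to 11 | 12 to 66 | 67 or more |
|---|---|---|---|---|
| Emergence time | $T^6$ | $T^5$ | $T^4$ | $T^3$ |

**Where the exponent comes from.** Take $B=1$. Along the best readout direction, the gain is roughly $|u|T^{-k}-|u|^2T^{-j}$. Its maximum has order $T^{j-2k}$. Gradient descent cannot move a constant distance in $t$ steps without gaining order $1/t$, so attention stays diffuse for order $T^{2k-j}$ steps. The harder part is to show that the loss drops soon afterwards, which is the subject of Section 2.3.

The proof also shows that $1/\mathcal T$ is the order of the gain of the best bounded linear probe on the untrained network. The emergence time can thus be predicted before training, up to a constant factor.

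**Corollary 2 (emergence in model size).** *Let $B=1$ and train for $\lfloor T^\beta\rfloor$ steps, where $\beta\in(k,2k)$ is not an integer. Set $m_c=D_{\lfloor 2k-\beta\rfloor}$. For almost every $\theta_0$, as $T\to\infty$, the final gain satisfies*

$$
G\to0\quad\text{if }m\le m_c,\qquad\qquad \liminf G\ge\varepsilon_*\quad\text{if }m>m_c .
$$

This follows from Theorem 1 and the monotonicity of $G_t$, because $2k-j<\beta$ exactly when $m>m_c$.

**The threshold is not one of expressivity.** Take $\phi(s)=s^k$ and $y\propto\mathrm{He}_k(e\cdot x_1)$ for a unit vector $e$. Once attention is on $x_1$, $k+1$ neurons represent $y$ exactly, whereas $m_c$ can be as large as $\binom{d+k-1}{d}$.

The smallest example has $d=1$ and $k=2$. Widths 2 and 3 both represent the target, and their plateaus last $\Theta(T^3)$ and $\Theta(T^2)$ steps. With large balls centered at the origin, $\varepsilon_*\ge1/3$ in this example (Appendix A.6), which is two thirds of the initial loss.

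### 2.3 The plateau ends abruptly

**Theorem 3 (abruptness).** *We have $\varepsilon_*>0$. For every $\varepsilon\in(0,\varepsilon_*)$ there are $C,c>0$ such that, for large $T$, every $B$ and every $\theta_0$,*

$$
t_\varepsilon-t\le C/G_t\qquad\text{whenever }0<G_t\le\varepsilon. \tag{3}
$$

*At time $t_\varepsilon$, the copies of some relevant token receive total attention at least $c$.*

Going from a tiny fixed gain $\varepsilon'$ to the gain $\varepsilon$ therefore takes at most $C/\varepsilon'$ steps, however long the plateau was.

The theorem rests on the inequality $|\nabla G|\ge cG$, adapted to the constraints. We prove it at *every* parameter value with $0<G\le\varepsilon$ at which attention is spread evenly among the distractors. As a result, we never need to follow the hidden weights. The idea is that a nearly stationary point with tiny gain would have to owe that gain to the distractor noise. A Gaussian identity shows that, whenever noise helps, moving attention to the relevant tokens also helps, so the point cannot be nearly stationary.

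### 2.4 Annealed repetition makes the training time logarithmic

For $k=1$ and $m\ge2$, formula (2) gives the dependence $T/B$ measured in [2]. At higher orders, repetition helps narrow models more than wide ones. When $j=k$ it saves a factor $B^k$. When $j<k$ it saves a factor $B^{2k}$, as long as $B\le\sqrt T$ and the second term of (2) dominates.

These savings concern the repetitive task. They can be transferred to the original one.

**Theorem 4 (curriculum).** *For almost every $\theta_0$, every $\varepsilon\in(0,\varepsilon_*)$ and large $T$, there is a schedule of $O(\log T)$ steps after which the gain on the task with $B=1$ and $T$ distractors exceeds $\varepsilon$. The schedule is fixed in advance. It lowers $B$ geometrically from order $T$ to $1$, and keeps the number of distractors in $[T/2,T]$. No schedule of these two quantities succeeds in $o(\log T)$ steps.*

Under this curriculum, width and task order affect only the constant in front of $\log T$.

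## 3 The same exponents hold in deep Transformers

### 3.1 Sparse parity and modular addition

The sequence now consists of $T+k$ independent uniform symbols from a vocabulary of size $V\ge2$. The target is a symmetric function of the symbols at $k$ fixed positions, with $\mathbb Ey^2=1$. We assume it has mean zero given any $k-1$ of them. Examples are $k$-sparse parity and, up to normalization, $\cos\big(2\pi(x_1+\dots+x_k)/V\big)$.

The model is a bidirectional pre-norm Transformer of width $m\ge V$ and any depth. Each block has residual connections, softmax heads of total dimension at least $V$, and a GELU MLP with biases and at least $m$ hidden units. Normalization is $v\mapsto v/\sqrt{c_N+|v|^2/m}$ with $c_N>0$.

Positions enter through a learned bias $a_\ell$, which is added in every head and layer to the logits whose key is at position $\ell$. A readout token attends to the context and is not attended to. The output is the inner product of $u$ with its final normalized state. We collect all other weights in $\theta$ and train as in Section 2.1.

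### 3.2 Width thresholds are set by the vocabulary

**Theorem 5 (deep Transformers).** *Define $j$ by (1) with $d=V-1$. For almost every $\theta_0$, the following hold for large $T$.*

1. *For any constraint balls, there is $c>0$ such that $G_t\lesssim T^{j-2k}$ for all $t\le cT^{2k-j}$.*
2. *There is $\delta>0$, independent of $T$, with the following property. If the ball for $\theta$ lies within distance $\delta$ of $\theta_0$, then for every small enough fixed $\varepsilon>0$ and every fixed $\varepsilon'\in(0,\varepsilon)$,*
$$
t_\varepsilon\asymp T^{\,2k-j},\qquad t_\varepsilon-t_{\varepsilon'}\lesssim1/\varepsilon'.
$$

For $k$-sparse parity, the exponent is $\max(k,\,2k+1-m)$. Each added dimension of the residual stream removes a factor $T$ from the plateau, until $m=k+1$. In this architecture, neither depth nor the number of heads changes the exponent.

## 4 Discussion

**Relation to earlier theory.** The task, the direct parametrization of scores and the curriculum proposal come from [2]. Convergence to sparse attention has been analyzed for linear targets [6, 7, 8]. Muşat et al. [9] prove a quadratic emergence time for an induction head with three trainable parameters, and [10] identifies invariant manifolds of deeper models. Our order $k$ is an information exponent [11]. Arnaboldi et al. [12] extended that notion to sequences and related it to sample complexity in high dimension. Edelman et al. [13] showed that width helps MLPs on sparse parity by running a parallel search over neurons. Here the neurons act collectively, by cancelling one another's noise. We know of no earlier result in which width determines the exponent of an attention plateau.

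**Borrowed ideas.** Hahn [14] showed that one token has influence $O(1/T)$ under soft attention with bounded weights. The grouping of scales by polynomial degree is known from the flat limit of kernel matrices [15]. Proving gradient inequalities by curve selection is a classical method that goes back to Łojasiewicz [16], and our descent estimates are standard [17]. Curricula based on biased inputs are known to help fully connected networks learn parities [18].

**What is not proved?** We fix $d$, $k$ and $m$ and let $T$ grow. The constants may be poor near a width threshold, which would soften the threshold at practical context lengths. We describe the first drop of the loss and do not claim convergence to a global minimum. We assume population gradients, a zero initial readout and bounded weights. Minibatch noise, Adam, causal masks or other positional encodings may change the exponents. The most immediate open problem is to remove the small-ball condition from Theorem 5(2).

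# Appendix

## A Proofs for attention followed by an MLP

### A.1 Assumptions

1. **Activation.** The function $\phi$ is entire, real on $\mathbb R$, and not a polynomial of degree below $k$. It satisfies $|\phi(\zeta)|\le C\exp(C|\zeta|+C|\mathrm{Im}\,\zeta|^2)$. GELU, erf, sine and $s^k$ all qualify.
2. **Target.** Let $Y(\xi)=\sum_\nu Y_\nu\xi^\nu$ on $(\mathbb R^d)^n$. The polynomial $\bar Y(w)=Y(w,\dots,w)$ is not identically zero. Otherwise, by (4) below, the initialization is a stationary point.
3. **Constraints.** We keep $v=(u,\theta)$ in $K=\{|u|\le R\}\times K_\theta$, where $R>0$ and $K_\theta$ is a closed ball with $\theta_0$ in its interior.
4. **Updates.** With $p=(u,\theta,a)$, we iterate $p_{t+1}=\Pi(p_t+h\nabla G(p_t))$, where $\Pi$ is the Euclidean projection onto the constraints. The step $h\le1/\Lambda$ is fixed, with $\Lambda$ the smoothness constant below.

### A.2 Reduction of the gain and descent estimates

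Let $\alpha_i$ be the total attention on the copies of $x_i$, and write $\alpha=(\alpha_1,\dots,\alpha_n)$. Let $\alpha_0$ be the total attention on the distractors, and let $\sigma=\eta\alpha_0$ be the Euclidean norm of their weights. Then

$$
z=\sum_{i=1}^n\alpha_ix_i+\sigma g,\qquad z\sim\mathcal N(0,s^2I_d),\qquad s^2=|\alpha|^2+\sigma^2,
$$

where $g$ is an independent standard Gaussian. On a fixed task, the distractor scores stay equal by symmetry, so $\eta=T^{-1/2}$.

Thus $G$ is a function of $(v,\alpha,\sigma)$ that does not depend on $T$ or $B$. It is real analytic. Indeed, let $X=(x_1,\dots,x_n,g)$. For complex parameters within distance $\delta$ of a real point, Assumption 1 bounds the integrands by $C\exp\big(C|X|+C\delta^2|X|^2\big)$. This is integrable for small $\delta$, so the expectations are holomorphic there.

Gaussian integration by parts gives $\mathbb E[yF]=\mathbb E[Y(\nabla)F]$. Hence

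$$
A=\sum_{l=1}^m u_l\,Y(\alpha_1w_l,\dots,\alpha_nw_l)\ \mathbb E\,\phi^{(k)}(b_l+s\,w_l\cdot g). \tag{4}
$$

At fixed $s$, the term $A$ is homogeneous of degree $k$ in $\alpha$, and $Q$ does not depend on $\alpha$. For $\sigma>0$, the chain rule therefore gives

$$
\sum_{i=1}^n\alpha_i\,\partial_{\alpha_i}G=kA+\frac{|\alpha|^2}{\sigma^2}\,\sigma\partial_\sigma G. \tag{5}
$$

Along any unit direction in $a$, the first two derivatives of the softmax have bounded $\ell^1$ norm. The corresponding derivatives of $z$ have bounded moments. By Cauchy's estimates, the derivatives of $\phi$ grow at most exponentially on $\mathbb R$. So $\nabla G$ is bounded and $\Lambda$-Lipschitz on the constraint set, uniformly in $T$ and $B$.

Let $N(p)$ be the normal cone of the constraint set. Define the *slope* and the *probe gain* by

$$
S(p)=\operatorname{dist}\big(\nabla G(p),N(p)\big),\qquad \Gamma(p)=\max_{|u'|\le R}G(u',\theta,a).
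$$

**Lemma 6.** *Extend $p_t$ to real $t$ by linear interpolation. For integer $t$ in (6), real $t$ in (7), and every feasible $p$ in (8),*

$$
G_{t+1}-G_t\ge\tfrac1{2h}|p_{t+1}-p_t|^2\ge\tfrac h8\,S(p_{t+1})^2, \tag{6}
$$
$$
|p_t-p_0|^2\le2ht\,G(p_t), \tag{7}
$$
$$
0\le\Gamma-G\le2RS. \tag{8}
$$

*Proof.* Put $\Delta=p_{t+1}-p_t$. The projection satisfies $\nabla G(p_t)-\Delta/h\in N(p_{t+1})$. This gives $\nabla G(p_t)\cdot\Delta\ge|\Delta|^2/h$ and $S(p_{t+1})\le2|\Delta|/h$. By smoothness,
$$
G(p_t+\rho\Delta)\ge G_t+\rho|\Delta|^2/(2h)\qquad(0\le\rho\le1).
$$
This proves (6). It also gives $\int_0^t|\dot p|^2\le2hG(p_t)$, and (7) follows by Cauchy–Schwarz. Finally, $G$ is concave in $u$, so $G(u')-G(u)\le\nabla_uG\cdot(u'-u)\le2RS$. ∎

### A.3 Length of the plateau

Let $\mathcal P_r$ be the space of polynomials of degree at most $r$ on $\mathbb R^d$, with $\mathcal P_{-1}=\{0\}$ and $D_{-1}=0$. Let $J_ru\in\mathcal P_r$ be the Taylor polynomial of $u\cdot\Psi_\theta$ at $0$. Put $\lambda(u)=\bar Y(\nabla)(u\cdot\Psi_\theta)(0)$. We call $\theta$ *regular* if:

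- (a) the map $(J_{j-1},\lambda):\mathbb R^m\to\mathcal P_{j-1}\times\mathbb R$ is onto;
- (b) either $j=k$, or $J_j$ is injective.

Regularity is an open condition.

**Lemma 7.** *Almost every $\theta$ is regular.*

*Proof.* Suppose $F_1,\dots,F_M$ are linearly independent analytic functions of $(w,b)$. Their value vectors span $\mathbb R^M$, so the matrix $(F_i(w_l,b_l))_{i,l}$ has rank $\min(M,m)$ for some $\theta$. Its minors are analytic, so it has this rank almost everywhere.

For (a), apply this to the functions $w^\nu\phi^{(|\nu|)}(b)$ with $|\nu|<j$, together with $\bar Y(w)\phi^{(k)}(b)$. They are independent by Assumptions 1 and 2, and their number is $D_{j-1}+1\le m$. For (b), apply it to $w^\nu\phi^{(|\nu|)}(b)$ with $|\nu|\le j$. When $j<k$, their number is $D_j\ge m$. ∎

**Lemma 8.** *Let $\theta_0$ be regular. There is $\delta>0$ such that, if $|\theta-\theta_0|\le\delta$, $s\le\delta$ and $|\log(\alpha_i/\alpha_1)|\le2\delta$ for $1\le i\le n$, then*

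$$
|A|\lesssim\alpha_1^k|u|,\qquad Q\gtrsim s^{2j}|u|^2\ \text{ if }j<k,\qquad \Gamma\gtrsim\min\big(\alpha_1^k,\ \alpha_1^{2k}s^{-2j}\big).
$$

*The last bound is two-sided if $j<k$ or $s^2\lesssim\alpha_1$.*

*Proof.* We use only the following three facts, in which $Z=z/s$.

- (F1) $A=\alpha_1^k\big(\lambda(u)+O(\delta|u|)\big)$.
- (F2) $\|f-(J_ru)(z)\|_{L^2}\lesssim s^{r+1}|u|$ for $-1\le r\le k$.
- (F3) For $P\in\mathcal P_k$, the norm $\|P(Z)\|_{L^2}$ is comparable to the norm of the coefficients of $P$.

They follow from (4), from Taylor's theorem, and from the fact that $Z$ is a standard Gaussian.

The bound on $A$ follows from (F1). If $j<k$, then (b) and (F3) give $\|(J_ju)(sZ)\|_{L^2}\gtrsim s^j|u|$. With (F2) and $\delta$ small, this proves the bound on $Q$.

By (a), there is a bounded $u^\circ$ with $J_{j-1}u^\circ=0$ and $\lambda(u^\circ)=1$. It has $A\ge\alpha_1^k/2$ and $Q\lesssim s^{2j}$. Taking $u=c\min(1,\alpha_1^ks^{-2j})\,u^\circ$ with $c$ small gives the lower bound on $\Gamma$.

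Conversely, $G\le A\lesssim\alpha_1^k$. If $j<k$, then also
$$
G\le C\alpha_1^k|u|-cs^{2j}|u|^2\lesssim\alpha_1^{2k}s^{-2j}.
$$
If $j=k$ and $s^2\lesssim\alpha_1$, then $\alpha_1^k\lesssim\alpha_1^{2k}s^{-2j}$. ∎

**Lemma 9.** *Let $\theta_0$ be regular, $T$ large and $B\le c_0T$ with $c_0$ small. Then $G_t\lesssim1/\mathcal T$ for $t\le c\,\mathcal T$, and $G_{\lceil\mathcal T\rceil}\gtrsim1/\mathcal T$.*

*Proof.* Let $U$ be the ball of radius $\delta$ around $p_0$. In $U$ we have $\alpha_1\asymp B/T$ and $s^2\asymp1/T+B^2/T^2\lesssim\alpha_1$. Lemma 8 gives $c_1/\mathcal T\le\Gamma\le C_1/\mathcal T$ there.

If the interpolated path first reaches $\partial U$ at time $t$, then (7) gives $\delta^2\le2htC_1/\mathcal T$. So the path stays in $U$ up to time $c\,\mathcal T$, which proves the first claim.

For the second claim, suppose first that an iterate leaves $U$ by time $\lceil\mathcal T\rceil$. Then (7) and monotonicity give $G_{\lceil\mathcal T\rceil}\ge\delta^2/(2h\lceil\mathcal T\rceil)$. Otherwise, either the gain reaches $c_1/(2\mathcal T)$, or (8) gives $S\ge c_1/(4R\mathcal T)$ at every step. In the latter case, summing (6) over $\lceil\mathcal T\rceil$ steps gives the claim. ∎

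### A.4 The gradient inequality

We now regard $G$ as a function on the compact set
$$
\mathcal X=\Big\{(v,\alpha_0,\dots,\alpha_n,\eta):\ v\in K,\ \alpha_i\ge0,\ \sum_{i=0}^n\alpha_i=1,\ 0\le\eta\le1\Big\},
$$
through $\sigma=\eta\alpha_0$. Put $\pi_i=\partial_{\alpha_i}G$ for $i\ge1$ and $\pi_0=\eta\,\partial_\sigma G$. Define
$$
\bar\pi=\sum_{i=0}^n\alpha_i\pi_i,\qquad \chi_i=\alpha_i(\pi_i-\bar\pi).
$$
For $i\ge1$, $\chi_i$ is the derivative of $G$ with respect to the score of $x_i$. Also $\sum_{i=0}^n\chi_i=0$.

Let $S_v$ be the distance from $\nabla_vG$ to the normal cone of $K$. Set $\tilde S^2=S_v^2+\sum_{i\ge1}\chi_i^2$, so that $\tilde S\le S$. The noiseless problem is the slice $\eta=0$, and
$$
\varepsilon_*=\inf\{G:\ \eta=0,\ \tilde S=0,\ G>0\}.
$$

We use the **curve selection lemma** [16]. If $\mathcal A\subset\mathbb R^M$ is semianalytic and $x$ lies in its closure, then there is a real analytic curve $\gamma:(-1,1)\to\mathbb R^M$ with $\gamma(0)=x$ and $\gamma(\tau)\in\mathcal A$ for $\tau>0$.

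**Proposition 10.** *We have $\varepsilon_*>0$. For each $\varepsilon\in(0,\varepsilon_*)$ there are $c,\eta_0>0$ such that $\tilde S\ge cG$ at every point of $\mathcal X$ with $0<G\le\varepsilon$ and $\eta\le\eta_0$.*

*Proof.* We first prove the inequality for some positive level $\varepsilon_1$. If it fails for all choices of $\varepsilon_1,c,\eta_0$, there is a sequence in $\mathcal X$ with $G>0$ along which $G$, $\eta$ and $\tilde S/G$ all tend to zero.

*Step 1: passing to a curve.* Consider the set
$$
\{(\zeta,\rho)\in\mathcal X\times(0,1]:\ G(\zeta)>0,\ \tilde S(\zeta)^2\le\rho^2G(\zeta)^2\}.
$$
It is semianalytic. Indeed, each of the two balls contributes $|\nabla G|^2$ to $S_v^2$ in its interior, and $|\nabla G|^2-(\nabla G\cdot\mathbf n)_+^2$ on its boundary. Here the gradient is taken in that ball's variables and $\mathbf n$ is the outer unit normal.

By compactness and curve selection, we obtain a curve in $\mathcal X$ that is analytic at $\tau=0$. Along it, $G>0$ for $\tau>0$, and as $\tau\downarrow0$,
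$$
G\to0,\qquad\eta\to0,\qquad\tilde S=o(G).
$$

*Step 2: the gain must come from the noise.* By analyticity, there are integers $r,q\ge1$ with
$$
\tau G'=(r+o(1))G,\qquad\tau\eta'=(q+o(1))\eta,\qquad|\tau\alpha_i'|\lesssim\alpha_i .
$$
The last two relations hold trivially for functions that vanish identically.

For small $\tau>0$, each of $u$ and $\theta$ stays either in the interior of its ball or on the boundary. In both cases its velocity is orthogonal to the normal cone, so $|\nabla_vG\cdot v'|\le S_v|v'|$. The chain rule and $\sum_{i=0}^n\alpha_i'=0$ give
$$
\tau G'=\tau\,\nabla_vG\cdot v'+\sum_{i=0}^n(\pi_i-\bar\pi)\,\tau\alpha_i'+\tau\eta'\alpha_0\,\partial_\sigma G .
$$
The first two terms are $O(\tilde S)=o(G)$. With $E=\sigma\partial_\sigma G$, we conclude that
$$
E=(r/q+o(1))\,G>0. \tag{9}
$$
In particular, $\sigma>0$ for small $\tau>0$.

*Step 3: attention then has a large gradient.* By (5),
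$$
\sum_{i\ge1}\chi_i=\alpha_0\sum_{i\ge1}\alpha_i\pi_i-(1-\alpha_0)E=\alpha_0kA+\Big(\frac{|\alpha|^2}{\alpha_0\eta^2}-(1-\alpha_0)\Big)E .
$$
Recall that $A\ge G$. If $\alpha_0\to1$, then (9) shows that the right side is at least $(k-o(1))G$. Otherwise, $|\alpha|$ has a positive limit, so the bracket tends to infinity and the right side eventually exceeds $G$. Both cases contradict $\tilde S=o(G)$.

This proves the inequality at some level $\varepsilon_1>0$. Taking $\eta=0$ shows that $\varepsilon_*\ge\varepsilon_1$.

*Step 4: levels up to $\varepsilon_*$.* The function $\tilde S$ is lower semicontinuous, because the normal cone has a closed graph. It is positive on the compact set $\{\eta=0,\ \varepsilon_1\le G\le\varepsilon\}$. So it has a positive lower bound on $\{\eta\le\eta_0,\ \varepsilon_1\le G\le\varepsilon\}$ for some $\eta_0>0$. ∎

### A.5 Proofs of Theorems 1, 3 and 4

**Theorem 3.** For large $T$ we have $\eta=T^{-1/2}\le\eta_0$. If $0<G_t\le G_{t+1}\le\varepsilon$, then (6) and Proposition 10 give $G_{t+1}-G_t\ge c'G_{t+1}^2$. Hence
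$$
\frac1{G_t}-\frac1{G_{t+1}}\ge c'.
$$
Summing gives $t_\varepsilon-t\le1+1/(c'G_t)$, which proves (3). This argument applies from any starting point, as long as $\eta\le\eta_0$. By (4), $G\le A\lesssim\max_{i\ge1}\alpha_i^k$ on $K$, which proves the statement about attention. ∎

**Theorem 1.** By Lemma 7 we may assume that $\theta_0$ is regular. Take $c_0$ small enough that the first bound of Lemma 9 is below $\varepsilon$. Then $t_\varepsilon\ge c\,\mathcal T$. If $t_\varepsilon>\lceil\mathcal T\rceil$, apply (3) at $t=\lceil\mathcal T\rceil$, where $G_t\gtrsim1/\mathcal T$. This gives $t_\varepsilon\lesssim\mathcal T$. ∎

**Theorem 4.** Fix a small $\beta>0$. For $l=0,1,\dots$, set
$$
\rho_l=\max(c_0e^{-\beta l},1/T),\qquad B_l=\lfloor\rho_lT\rfloor,\qquad T_l=\lceil B_l/\rho_l\rceil,
$$
and stop when $\rho_l=1/T$. Then $T/2\le T_l\le T$ and $B_l/T_l=\rho_l(1+O(1/T))$. There are $O(\log T)$ stages, and the last one is $(1,T)$. In stage $l$ we train for a constant number $M$ of steps, with repetition $B_l$ and $T_l$ distractors.

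The derivative of $G$ in a distractor score is at most a constant times that distractor's attention weight. It is therefore $O(1/T)$ while these scores lie in $[-1,1]$. By induction, they remain $O(\log T/T)$ throughout, and so $\eta=O(T^{-1/2})$.

By Theorem 1, stage $0$ ends with $G>\varepsilon$ if $M$ is large. At a change of stage, each $\log(\alpha_i/\alpha_0)$ changes by at most $\beta+o(1)$, and $\eta$ changes by $o(1)$. Since $G$ is Lipschitz on $\mathcal X$, it falls by at most $\varepsilon/2$ if $\beta$ is small. By (3), $M\ge2C/\varepsilon$ steps restore $G>\varepsilon$. Induction over the stages gives the upper bound.

For the lower bound, gradients are bounded, so all scores are $O(t)$ after $t$ steps. A gain above $\varepsilon$ at $B=1$ requires $\alpha_i\gtrsim1$ for some $i\ge1$. Two scores must then differ by at least $\log T-O(1)$. ∎

### A.6 An explicit value for the drop

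Take $n=d=1$, $\phi(s)=s^2$ and $y=(x^2-1)/\sqrt2$. Let $K_\theta$ be centered at the origin with radius $R'$. We show that $\varepsilon_*\ge1/3$ when $RR'^2/\sqrt m$ is large. Put
$$
\hat x=(x,1),\qquad v_l=(\alpha_1w_l,b_l),\qquad H=\mathbb E[(y-f)\hat x\hat x^\top].
$$
At a stationary point of the noiseless problem with $G>0$, we have $\nabla_uG=\mu u$ and $\nabla_\theta G=\mu'\theta$, with $\mu,\mu'\ge0$. Homogeneity gives $2\mu|u|^2=\mu'|\theta|^2$, so the two multipliers vanish together.

Suppose they are positive. Then $\alpha_1\partial_{\alpha_1}G=\mu'\sum_lw_l^2>0$, which forces $\alpha_1=1$. Stationarity reads $v_l^\top Hv_l=\mu u_l$ and $2u_lHv_l=\mu'v_l$. Hence $|v_l|=|u_l|R'/R$, and vectors $v_l$ whose readout weights have opposite signs are orthogonal. The matrix $\sum_lu_lv_lv_l^\top$ of $f$ thus has nuclear norm $\sum_l|u_l||v_l|^2\ge RR'^2/\sqrt m$. This is impossible, since $G>0$ implies $\|f\|_{L^2}<2$.

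So $u_lHv_l=0$ for all $l$. If $H=0$, then $f=y$ and $G=1/2$. Otherwise $f=\pm(wx+b)^2$, and it is stationary within this family. Stationarity in scale gives $G=1/(3+6\rho^2+\rho^4)$ with $\rho=b/w$. Stationarity in $\rho$ then gives $G=1/3$. ∎

## B Proofs for deep Transformers

### B.1 Reduction to a feature map

Encode the symbols as the vertices $\xi(1),\dots,\xi(V)$ of a regular simplex in $\mathbb R^d$, with mean zero and identity covariance. Let $\mu_b$ be the total weight that $\operatorname{softmax}(a)$ gives to positions holding the symbol $b$.

By induction over layers, positions with the same symbol have the same state. Every head then outputs an expression of the form
$$
\frac{\sum_b\mu_b\,e^{\mathrm{query}\cdot\mathrm{key}_b}\,\mathrm{value}_b}{\sum_b\mu_b\,e^{\mathrm{query}\cdot\mathrm{key}_b}} .
$$
The vector $\mu$ is an affine function of $z=\sum_b\mu_b\xi(b)$. So $f=u\cdot\Psi_\theta(z)$, where $\Psi$ does not depend on $T$ and is analytic in $\theta$ and in $z$ near the simplex. The smoothness bound of Appendix A.2 and Lemma 6 therefore remain valid.

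By symmetry, the $k$ relevant tokens keep a common attention weight, which we now denote by $\alpha$. The distractors also keep a common weight. Let $\xi_1,\dots,\xi_k$ encode the relevant tokens. Then
$$
z=\alpha\,\Xi+\sigma\gamma,\qquad\Xi=\sum_{i=1}^k\xi_i,\qquad\sigma=\frac{1-k\alpha}{\sqrt T},\qquad s^2=k\alpha^2+\sigma^2 .
$$
Here $\gamma$ is the sum of the encoded distractors divided by $\sqrt T$. It converges with all its moments to a standard Gaussian $g$.

The mean-zero functions of a symbol are exactly the linear functions of its encoding. Hence $y=Y(\xi_1,\dots,\xi_k)$ for a nonzero symmetric multilinear form $Y$, and $\bar Y\neq0$ by polarization. We define regularity as in Appendix A.3.

**Almost every $\theta$ is regular.** The relevant minors are analytic in $\theta$, so one regular point suffices. Take a regular GELU layer $(w_l,b_l)_{l\le m}$ from Lemma 7, and a small $\beta>0$. Choose the weights as follows.

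- Embed the symbols as basis vectors and the readout token as zero.
- In the first block, set the queries and keys to zero. Choose the value and output maps so that attention writes $\beta^2(z,0)$.
- Give $m$ units of the first MLP the input weights $\sqrt{c_N}\,\beta^{-2}(w_l,0)$, the biases $b_l$ and the output matrix $\beta I$.
- Set all other output weights and biases to zero.

As $\beta\to0$, the map $\sqrt{c_N}\,\Psi_\theta/\beta$ converges with all its $z$-derivatives to $(\phi(w_l\cdot z+b_l))_l$. So $\theta$ is regular for small $\beta$.

**Lemma 8 holds for large $T$.** We check its three ingredients.

The target is uncorrelated with any function that ignores a relevant token. We may therefore replace $f$ in $\mathbb E[yf]$ by its mixed difference in $\xi_1,\dots,\xi_k$. This gives
$$
A=\alpha^k\,\mathbb E\Big[y\int_{[0,1]^k}\nabla^kf\Big(\sigma\gamma+\alpha\sum_i\tau_i\xi_i\Big)[\xi_1,\dots,\xi_k]\,d\tau\Big], \tag{10}
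$$
where all arguments lie in the simplex. Thus $A=\alpha^k(\lambda(u)+O(s|u|))$, which is (F1).

Fact (F2) follows from Taylor's theorem, because $Z=z/s$ has bounded moments.

For (F3), note that every subsequential limit of $Z$ as $T\to\infty$ has the form $\rho_1\Xi+\rho_0g$, with $k\rho_1^2+\rho_0^2=1$. If $\rho_0>0$, this law has a density. If $\rho_0=0$, its support is the standard degree-$k$ Lagrange interpolation grid of a simplex. In neither case does a nonzero element of $\mathcal P_k$ vanish almost surely. Compactness gives (F3).

The proof of Lemma 9 now applies with $\mathcal T\asymp T^{2k-j}$. This proves Theorem 5(1).

### B.2 The gradient inequality for discrete tokens

Identity (5) is not available for discrete tokens. We replace it by an argument with orthogonal polynomials. Let $\delta$ be as in Lemma 8.

**Proposition 11.** *For every $c_2>0$ there are $\bar\alpha,c>0$ such that, for large $T$, we have $S\ge cG$ whenever $G>0$, $|\theta-\theta_0|\le\delta$ and $c_2/T\le\alpha\le\bar\alpha$.*

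*Proof.* Suppose not. Then there is a sequence with $T\to\infty$, $c_2/T\le\alpha\to0$ and $S=o(G)$. Along it, $s^2\lesssim\alpha$.

*Step 1: the readout is nearly optimal.* By (8) and Lemma 8,
$$
G\asymp\min(\alpha^k,\alpha^{2k}s^{-2j}).
$$
Write $\nabla_uG=\mu u+o(G)$, where $\mu\ge0$ and $\mu=0$ unless $|u|=R$. Since $u\cdot\nabla_uG=A-Q$ and $G=A-Q/2$, we get
$$
Q\le A+o(G),\qquad G\le A\lesssim G,\qquad|\nabla_uG|\lesssim G. \tag{11}
$$
We also have
$$
\alpha^k|u|\lesssim G,\qquad s^{2j}|u|^2\lesssim G. \tag{12}
$$
For $j<k$, these follow from $|u|\le R$ and $s^{2j}|u|^2\lesssim Q\le2A\lesssim\alpha^k|u|$. For $j=k$, they follow from $G\asymp\alpha^k\gtrsim s^{2k}$.

*Step 2: a limiting polynomial.* Let $P(Z)=G^{-1/2}(J_ju)(sZ)$. By Taylor's theorem and (12),
$$
f=\sqrt G\,\big(P(Z)+o(1)\big),\qquad s\nabla f=\sqrt G\,\big(\nabla P(Z)+o(1)\big),
$$
where the errors tend to zero in $L^4$. By (11) and (F3), the coefficients of $P$ are bounded.

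Pass to a subsequence along which $P$ converges and $(\alpha/s,\sigma/s)\to(\rho_1,\rho_0)$. In expectations involving $P$, we now use its limit, evaluated at $Z_\infty=\rho_1\Xi+\rho_0g$. In particular, $Q/G\to\mathbb EP^2$.

Let $\mathcal D=\alpha\,d/d\alpha$, with $\sigma$ varying as a function of $\alpha$. The derivatives of $G$ in the $k$ relevant scores sum to $(1-k\alpha)\mathcal DG$, so $\mathcal DG=o(G)$.

On the other hand, (10) and (12) give $\mathcal DA=kA+O(\alpha^{k+1}|u|)=kA+o(G)$. Also $\mathcal Dz=s(\rho_1\Xi+o(1))$. Therefore
$$
\mathcal DG=kA-G\,\mathbb E[P\,\nabla P\cdot\rho_1\Xi]+o(G). \tag{13}
$$
If $\rho_1=0$, this contradicts $\mathcal DG=o(G)$. So $\rho_1>0$, and $\alpha\asymp s$.

*Step 3: the limit is an orthogonal polynomial of low degree.* Put $\kappa^*=\min(j,k/2)$ and $\kappa=\lfloor\kappa^*\rfloor$. Step 1 gives $\sqrt G\asymp s^{k-\kappa^*}$.

The limit $P$ has degree at most $\kappa$. This is clear if $j\le k/2$. Otherwise, the coefficients of degree $r>k/2$ are $O(s^{r-k/2})$ and vanish in the limit.

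Now let $|\nu|=r<\kappa$. By regularity, there is a bounded $u'$ with $J_{j-1}u'=z^\nu$. Its output is $f'=s^r(Z^\nu+o(1))$. By (F1) and (11),
$$
\mathbb E[ff']=\mathbb E[yf']-\nabla_uG\cdot u'=O(s^k).
$$
After division by $s^r\sqrt G$, the right side is $O(s^{\kappa^*-r})$ and tends to zero. Hence $\mathbb E[PZ_\infty^\nu]=0$, and $P$ is orthogonal to $\mathcal P_{\kappa-1}$.

*Step 4: conclusion.* The polynomials $z\cdot\nabla P-\kappa P$ and $\Delta P$ both lie in $\mathcal P_{\kappa-1}$. Gaussian integration by parts in $g$ gives
$$
\begin{aligned}
\mathbb E[P\,\nabla P\cdot\rho_1\Xi]
&=\mathbb E[P\,\nabla P\cdot Z_\infty]-\rho_0^2\,\mathbb E\big[|\nabla P|^2+P\Delta P\big]\\
&=\kappa\,\mathbb EP^2-\rho_0^2\,\mathbb E|\nabla P|^2\ \le\ \kappa\,\mathbb EP^2 .
\end{aligned}
$$
Since $\kappa\le k-1$, equations (13) and (11) yield
$$
\mathcal DG\ge kA-\kappa Q-o(G)\ge(k-\kappa)A-o(G)\ge(1-o(1))G .
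$$
This contradicts $\mathcal DG=o(G)$. ∎

### B.3 Proof of Theorem 5(2)

By Lemma 9, the gain reaches $c_3T^{j-2k}$ within $O(T^{2k-j})$ steps, for some $c_3>0$.

For small $\alpha$, Lemma 8 gives $G\lesssim\alpha^k$ if $j=k$, and $G\lesssim\alpha^{2k}T^j$ if $j<k$. In both cases, $G\ge c_3T^{j-2k}$ implies $\alpha\ge c_2/T$ for some $c_2>0$. Take $\bar\alpha$ from Proposition 11, and decrease it so that Lemma 8 applies whenever $\alpha\le\bar\alpha$.

We claim that, for small enough $\varepsilon$, we have $\alpha<\bar\alpha/2$ at every step $t<t_\varepsilon$. By (6), the updates leading to these iterates have length at most $\sqrt{2h\varepsilon}$, so each changes $\alpha$ by a factor less than $2$. A first violation would therefore have $\alpha\in[\bar\alpha/2,\bar\alpha]$. There, Lemma 8 gives $\Gamma\ge c_4$ for a constant $c_4>0$. By (8) and (6),
$$
G_t\ge\frac h8\Big(\frac{c_4-\varepsilon}{2R}\Big)^2>\varepsilon
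$$
when $\varepsilon$ is small. This contradicts $t<t_\varepsilon$.

Proposition 11 thus applies at every step with $c_3T^{j-2k}\le G_t\le\varepsilon$. As in the proof of Theorem 3, we obtain $t_\varepsilon-t\lesssim1/G_t$ at all such steps. This gives $t_\varepsilon\lesssim T^{2k-j}$ and $t_\varepsilon-t_{\varepsilon'}\lesssim1/\varepsilon'$. Part 1 supplies the matching lower bound on $t_\varepsilon$. ∎
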